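# Unknown Strategy-Dependent Revision Rates: A Protocol That Is δ-Passive At All Rates, And The Limits Of Payoff-Only Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study population games in which each agent revises its strategy at a constant rate that depends on its current strategy. Kara and Martins proved stability in contractive games for a class of pairwise comparison protocols, subject to a bound on the ratios of the rates when there are three or more strategies. We construct a memoryless protocol, Lipschitz on bounded sets, that needs neither such a bound nor any knowledge of the rates. It is Nash stationary, positively correlated and δ-passive for every number of strategies and all positive rates. Hence it makes the Nash equilibria set globally asymptotically stable in every weighted contractive game, and the same holds for the equilibria set under weighted δ-antipassive payoff dynamics.

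The protocol uses information about the population state, and we prove that this is unavoidable. With at least three strategies, every Lipschitz Nash stationary protocol that uses only payoffs has a periodic orbit for some rates and some δ-antipassive payoff dynamics. Finally, with at least four strategies, logit choice is the only continuously differentiable, fully mixed and responsive payoff-only protocol that never has such an orbit.

## I. Introduction

This article concerns large populations of agents who repeatedly revise their strategies in search of higher payoffs. Often the strategy itself determines when the next revision occurs. In the hassle vs. price game of Kara and Martins [1], for instance, an agent chooses a manufacturer whenever a component fails, and the failure rate depends on who made the component. We ask which decision rules lead to equilibrium whatever these rates are.

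### A. Overview Of The Framework And Goals

We use the deterministic model of [1], [2], [6]. An agent following strategy $i$ receives revision opportunities at rate $\lambda_i$, and at each one switches to $j$ with probability $\tau_{ij}$. We call $\tau$ the protocol. Payoffs come from a memoryless game or from a payoff dynamics model (PDM). If the resulting evolutionary dynamics is δ-passive, then the equilibria set is globally asymptotically stable (GAS) for contractive games and δ-antipassive PDMs [3]–[5]. Our goal is a single $\tau$ that has this property for every $\lambda$.

### B. Existing Work For Strategy-Dependent Rates

In potential games, pairwise comparison protocols converge to the Nash equilibria set for all rates, because they remain positively correlated [2], [13]. For excess payoff protocols, Kara and Martins [8] showed that unequal rates can violate the conditions behind this argument, and they proposed a modification that restores convergence in potential games.

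Without a potential, the classical results assume equal rates [3]–[5]. Zusai's general framework [10] likewise requires that the availability of strategies not depend on the current strategy. The work on Erlang clocks [9] also keeps the clocks strategy-independent.

The closest result is [1, Theorem 1]. It shows that rate-modified pairwise comparison (RM-PC) protocols are δ-passive if there are two strategies, or if $\max_{i,j}\lambda_i/\lambda_j$ is below a threshold. For the Smith protocol, the threshold is about $9.44$ with three strategies and $2.93$ with ten. Whether δ-passivity can actually fail is left open in [1].

### C. Motivation And Objectives

Agents who know the rates can cancel their effect by multiplying $\tau_{ij}$ by $\min_k\lambda_k/\lambda_i$. The substantive problem is therefore the one in which the rates are unknown, as failure rates and employee turnover rates often are. For three or more strategies, we know of no earlier Lipschitz Nash stationary protocol that is δ-passive for all rates. We construct one and show that payoff information alone cannot provide one.

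### D. Preview Of AA Protocols And Main Contributions

1. In §IV we introduce *adaptive aspiration* (AA) protocols. They are Nash stationary, positively correlated and δ-passive for all positive rates (Theorem 1).
2. In §V we deduce, for all rates, GAS for weighted contractive games and weighted δ-antipassive PDMs, and convergence to the Nash equilibria set in potential games. For weighted contractive games and a linear switching probability, we also bound the Nash gap by an explicit multiple of $1/t$ (Theorem 2).
3. In §VI we show that, with $n\ge3$ strategies, every Lipschitz Nash stationary payoff-only protocol cycles for some rates and some δ-antipassive PDM (Theorem 3).
4. Also in §VI, we drop Nash stationarity. For $n\ge4$, logit choice is the only $C^1$, fully mixed and responsive payoff-only protocol that converges for all rates and all δ-antipassive PDMs (Theorem 4).

The counterexamples behind items 3 and 4 use payoff dynamics. We make no corresponding necessity claim for memoryless games.

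**Informational Requirements:** An AA agent uses the payoff vector, the average payoff of its population, the share of its own strategy, and occasionally the strategy of one randomly chosen peer. It needs no memory and no information about the rates or the payoff mechanism.

## II. Framework Description

### A. Revision Rates, Protocols And The EDM

There are $\rho$ populations of unit mass. Population $r$ has $n^r\ge2$ strategies, a state $x^r$ in the simplex $\mathbb X^r$, and a payoff vector $p^r\in\mathbb R^{n^r}$. We write $\mathbb X$ for the product of the simplices and $T\mathbb X$ for its tangent space. When discussing one population we omit $r$. We denote the Euclidean norm by $\|\cdot\|$, the unit vectors by $e_i$, the all-ones vector by $\mathbf 1$, and the entrywise positive part by $[\cdot]_+$.

A **protocol** is a family of functions $\tau_{ij}:\mathbb X\times\mathbb R^n\to\mathbb R_{\ge0}$, $i\ne j$, that are Lipschitz on bounded sets. Together with rates $\lambda\in(0,\infty)^n$, it defines the evolutionary dynamics model (EDM)

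$$
\dot x_i=\mathcal V_i(x,p):=\sum_{j\ne i}\big(\lambda_jx_j\tau_{ji}(x,p)-\lambda_ix_i\tau_{ij}(x,p)\big).\tag{1}
$$

To interpret $\tau_{ij}$ as a probability, one needs $\sum_{j\ne i}\tau_{ij}\le1$ for the payoffs that occur. AA protocols satisfy this for all payoffs. The results of §VI do not need this normalization, since a constant factor in $\tau$ can be absorbed into $\lambda$.

### B. Payoff Mechanisms And The Mean Closed Loop

A **game** is a $C^1$ map $\mathcal F$ that sets $p=\mathcal F(x)$. Its Nash equilibria set is denoted $\mathbb{NE}(\mathcal F)$. A **PDM** is a system

$$
\dot q=\mathcal G(q,x),\qquad p=\mathcal H(q,x),\tag{2}
$$

where $\mathcal G$ is Lipschitz, $\mathcal H$ is $C^1$, and $q$ lies in a compact set $\mathfrak Q$ that is forward invariant for every input. As in [1], the PDM has a stationary game $\mathcal F_{\mathcal G,\mathcal H}$, meaning that $\mathcal H(q,x)=\mathcal F_{\mathcal G,\mathcal H}(x)$ whenever $\mathcal G(q,x)=0$.

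The **mean closed loop** is the interconnection of (1) with a game or a PDM.

## III. Protocol Properties, Key Assumptions, And Problem Formulation

### A. Nash Stationarity, Positive Correlation And δ-Passivity

The Nash gap of a population is $\Gamma(x,p):=\max_ip_i-x^Tp$.

**Definition 1.** Fix the rates $\lambda$. A protocol is:

- *Nash stationary* if $\mathcal V(x,p)=0$ exactly when $\Gamma(x,p)=0$;
- *positively correlated* if $p^T\mathcal V(x,p)>0$ whenever $\mathcal V(x,p)\ne0$;
- *δ-passive* if there are a $C^1$ function $\mathcal S\ge0$ and a function $\mathfrak S\ge0$, each vanishing exactly where $\mathcal V$ does, such that

$$
\frac{\partial\mathcal S}{\partial x}\mathcal V+\frac{\partial\mathcal S}{\partial p}v\le-\mathfrak S+\mathcal V^Tv,\qquad x\in\mathbb X,\quad p,v\in\mathbb R^n.\tag{3}
$$

### B. Key Assumptions

Let $w^1,\dots,w^\rho$ be positive weights and let $\mathbf W=\operatorname{diag}(w^1I,\dots,w^\rho I)$. We use the payoff mechanisms considered in [1], [5].

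**Definition 2.** A game is *weighted contractive* if

$$
(x-\tilde x)^T\mathbf W\big(\mathcal F(x)-\mathcal F(\tilde x)\big)\le0,\qquad x,\tilde x\in\mathbb X .
$$

A PDM is *weighted δ-antipassive* if there are a $C^1$ function $\mathcal L\ge0$ and a function $\varsigma\ge0$ on $\mathfrak Q\times\mathbb X$, each vanishing exactly where $\mathcal G$ does, such that

$$
\frac{\partial\mathcal L}{\partial q}\mathcal G+\frac{\partial\mathcal L}{\partial x}z+z^T\mathbf W\Big(\frac{\partial\mathcal H}{\partial q}\mathcal G+\frac{\partial\mathcal H}{\partial x}z\Big)\le-\varsigma,\qquad z\in T\mathbb X.\tag{4}
$$

We omit "weighted" when $\mathbf W=I$.

### C. Problem Formulation

We address two problems.

i) Find a protocol, chosen without reference to $\lambda$, that has all three properties of Definition 1 for every $\lambda$.

ii) Determine whether convergence for every $\lambda$ is possible when $\tau$ depends on $p$ alone, as it does for RM-PC protocols.

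## IV. AA Protocol And Main Result

### A. The Protocol

Fix a population with $n\ge2$ strategies, and set $\kappa:=1/(64n)$ and $\bar p:=x^Tp$. Let $\eta=\eta(x,p)$ be the solution of

$$
\big\|[\,p-(\bar p+\eta)\mathbf 1\,]_+\big\|=\kappa\eta.\tag{5}
$$

The left side minus the right side is strictly decreasing in $\eta$. It is nonnegative at $\eta=0$ and nonpositive at $\eta=\Gamma$, so the solution exists, is unique, and lies in $[0,\Gamma]$. The left side is at least $\Gamma-\eta$. Hence

$$
0\le\eta\le\Gamma\le(1+\kappa)\eta.\tag{6}
$$

Define

$$
\theta:=\bar p+\eta,\qquad a_i:=1-\kappa(1-x_i),\qquad s_i:=\bar p+a_i\eta-p_i.\tag{7}
$$

Thus $\theta$ is a threshold at or slightly below the best payoff. We call $\bar p+a_i\eta$ the *aspiration level* of the users of strategy $i$, and $s_i$ their *shortfall*. The aspiration level never exceeds $\theta$.

When $\eta>0$, also define

$$
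u:=\frac{[p-\theta\mathbf 1]_+}{\kappa\eta},\qquad m:=\mathbf 1^Tu,\qquad\beta_i:=1-\frac{a_im}{m+\kappa},\qquad\sigma_i:=(1-\beta_i)\frac um+\beta_ix.\tag{8}
$$

Since $m\ge\|u\|=1$ and $1-\kappa\le a_i\le1$, we have

$$
0\le\beta_i\le\frac{2\kappa}{1+\kappa}.\tag{9}
$$

In particular, $\sigma_i=(\sigma_{ij})_j$ is a probability vector.

**Definition 3 (AA protocol).** Let $\phi:\mathbb R\to[0,1]$ be Lipschitz, zero on $(-\infty,0]$ and positive on $(0,\infty)$. The associated adaptive aspiration protocol is

$$
\tau_{ij}(x,p):=\begin{cases}\phi(x_is_i)\,\sigma_{ij},&\eta>0,\\[2pt]0,&\eta=0.\end{cases}\tag{10}
$$

In words, an agent whose payoff meets its aspiration level keeps its strategy. Otherwise it chooses anew with probability $\phi(x_is_i)$. In that event, it copies a random peer with the small probability $\beta_i$. With the remaining probability, it picks $j$ in proportion to $[p_j-\theta]_+$.

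Imitation driven by dissatisfaction is a classical model [14]. What is specific here is the way (5)–(8) tie the aspiration level to the choice probabilities.

### B. δ-Passivity At All Rates

Let $\Psi(t):=\int_0^t\phi$. Our main result is the following theorem, proved in Appendix A.

**Theorem 1.** *Let $n\ge2$. The functions (10) are Lipschitz on bounded sets and satisfy $\sum_{j\neq i}\tau_{ij}\le1$. For every $\lambda\in(0,\infty)^n$, the AA protocol is Nash stationary, positively correlated and δ-passive, with*

$$
\mathcal S=\sum_i\lambda_i\Psi(x_is_i),\qquad\mathfrak S=\frac12\sum_i\lambda_i^2\,\phi(x_is_i)^2\,x_is_i.\tag{11}
$$

**Remark 1 (Why the rates do not matter).** Like the storage functions in [1], [3], [10], $\mathcal S$ adds up what the agents stand to gain by revising. It can grow when agents move into an unsatisfactory strategy with a large rate. Three features of the protocol control this growth.

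- Direct switches go only to strategies above $\theta$, whose users are satisfied.
- The threshold adapts to $\bar p$, which gives Nash stationarity. The identity $\partial\mathcal S/\partial p=\mathcal V^T$ then requires a small amount of imitation, and imitation can lead into unsatisfactory strategies.
- The aspiration level of a strategy falls as its users leave. This creates enough additional dissipation to absorb the effect of imitation, whatever the relative sizes of the outflows.

## V. Establishing GAS Of The Equilibria

The first three parts of the next theorem follow from Theorem 1 by the standard arguments of [5], [13]. Appendix B gives the details and proves the last part.

**Theorem 2.** *Suppose that each population follows an AA protocol, with arbitrary positive rates $\lambda_i^r$.*

*(a) If $\mathcal F$ is weighted contractive, then $\mathbb{NE}(\mathcal F)$ is GAS.*

*(b) If the PDM is weighted δ-antipassive, then the equilibria set*
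$$\{(q,x):\mathcal G(q,x)=0,\ x\in\mathbb{NE}(\mathcal F_{\mathcal G,\mathcal H})\}$$
*is GAS in $\mathfrak Q\times\mathbb X$.*

*(c) If $\mathcal F$ is a potential game, then every solution converges to the set $\mathbb{NE}(\mathcal F)$.*

*(d) In case (a), suppose that every population uses $\phi(t)=\min\{1,[t]_+/\bar\tau\}$, where $\bar\tau>0$ bounds all payoff differences within a population. Then every solution satisfies*

$$
\sum_rw^r\,\Gamma\big(x^r(t),p^r(t)\big)\le\frac{3\bar\tau}{t}\sum_rw^r\sum_{i=1}^{n^r}\frac1{\lambda_i^r},\qquad t>0.\tag{12}
$$

The rates enter (12) only through the mean times between revisions, which in the hassle vs. price game are the mean lifetimes of the components. Raising any one rate improves the bound, however unequal the rates become.

## VI. The Limits Of Payoff-Only Protocols

In this section there is one population. We call a protocol **payoff-only** if $\tau_{ij}=\tau_{ij}(p)$. Let $Q(p)$ be the matrix with off-diagonal entries $\tau_{ij}(p)$ and zero row sums, and let $\Lambda:=\operatorname{diag}(\lambda)$. Then

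$$
\mathcal V(x,p)=Q(p)^T\Lambda x.\tag{13}
$$

Since $x$ and $\Lambda x$ have the same support, Nash stationarity of a payoff-only protocol does not depend on $\lambda$.

### A. Nash Stationary Protocols

**Theorem 3.** *Let $n\ge3$, and let $\tau$ be a Nash stationary payoff-only protocol, Lipschitz on bounded sets. There are rates $\lambda$ and a δ-antipassive PDM with $q\in\mathbb R^2$ such that:*

*(a) the stationary game is $x\mapsto-\epsilon x$ for some $\epsilon>0$;*

*(b) the mean closed loop has a periodic solution along which $x$ is not constant;*

*(c) for a suitable $q(0)$, the state $x(t)$ fails to converge for every $x(0)\in\mathbb X$.*

The proof is in Appendix D. Together, Theorems 2(b) and 3 show that, for $n\ge3$, a Nash stationary protocol can converge for all rates and all δ-antipassive PDMs, but only if it depends on the population state.

**Remark 2.** δ-passivity excludes the periodic solution in (b). Hence every RM-PC protocol with $n\ge3$ fails to be δ-passive for some rates. This answers the existence question in [1, Future Direction 2].

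**Remark 3.** The rates in Theorem 3 must depend on the protocol. For the RM-PC protocol $\tau_{ij}=[p_j-p_i]_+^k$, $k\ge1$, the threshold of [1, Theorem 1] is the infimum of

$$
\frac{\big(\sum_j[p_j]_+^{k+1}\big)\big(\sum_i[p_i]_+^k\big)}{\sum_{i,j}[p_i]_+^k\,[p_j-p_i]_+^{k+1}}
$$

over payoff vectors with a zero entry, largest entry $1$, and nonzero denominator. The numerator is at least $1$ and the denominator is at most $n^24^{-k}$. So any *known* bound on the rate ratios can be accommodated by taking $k$ large.

### B. A Characterization Of Logit Choice

We now allow noisy choice. A payoff-only protocol is **fully mixed** if $\tau_{ij}(p)>0$ for all $i\ne j$ and all $p$. In that case $Q(p)$ has a unique stationary distribution $\pi(p)$, with positive entries.

A fully mixed $C^1$ protocol is **responsive** if $D\pi(p)$ has rank $n-1$ for every $p$. This means that small payoff changes can move the stationary distribution in every direction within the simplex.

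**Theorem 4.** *Let $n\ge4$, and let $\tau$ be a $C^1$, fully mixed and responsive payoff-only protocol. The following are equivalent.*

*(a) For all rates and every δ-antipassive PDM, every solution of the mean closed loop converges to its equilibria set.*

*(b) No rates and δ-antipassive PDM produce a periodic solution along which $x$ is not constant.*

*(c) There are positive constants $\nu$, $c_1,\dots,c_n$ and $\omega_1,\dots,\omega_n$ such that*

$$
\tau_{ij}(p)=c_i\,\frac{\omega_je^{\nu p_j}}{\sum_k\omega_ke^{\nu p_k}},\qquad i\ne j.\tag{14}
$$

The proof is in Appendix E. With equal rates, all perturbed best response protocols are δ-passive in the sense of [7, Proposition III.8]. Theorem 4 shows that robustness to the rates singles out logit choice, without assuming that agents maximize anything. It derives from stability the ratio form that Luce [16] obtained from a choice axiom, and also the exponential dependence on payoffs.

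The equilibria under (14) satisfy $x_i\propto\omega_ie^{\nu p_i}/(c_i\lambda_i)$. They depend on the rates and are generally not Nash equilibria.

## VII. Conclusions And Future Directions

Unknown strategy-dependent revision rates need not obstruct convergence to the Nash equilibria set. One memoryless protocol handles potential games, weighted contractive games and weighted δ-antipassive PDMs at all constant positive rates. For $n\ge3$, no Lipschitz Nash stationary payoff-only protocol does so. For $n\ge4$, logit choice is the only rate-robust option among the protocols covered by Theorem 4.

**Future Direction 1:** We have not determined which payoff-only protocols converge at all rates in all *memoryless* contractive games. Theorem 4 also leaves the case $n=3$ open.

**Future Direction 2:** An AA agent that chooses anew improves its payoff in expectation, but imitation can lead it to a worse strategy. We do not know whether Theorem 1 can be achieved with improving switches only.

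## Appendix

### A. Proof Of Theorem 1

Write $\phi_i:=\phi(x_is_i)$. The normalization holds because $\phi_i\le1$ and $\sigma_i$ is a probability vector.

By (6) and (7), $s_i\le\max_jp_j-p_i$ and $\sum_ix_is_i=\eta\sum_ix_ia_i$. Therefore

$$
(1-\kappa)\eta\le\sum_i[x_is_i]_+\le\Gamma\le(1+\kappa)\eta.\tag{15}
$$

Define the outflows and the set of strategies that have them:

$$
f_i:=\lambda_ix_i\phi_i,\qquad U:=\{i:x_is_i>0\}=\{i:f_i>0\}.
$$

By (15), $U$ is empty exactly when $\eta=0$, that is, when $\Gamma=0$. When $\eta>0$, the EDM (1) becomes

$$
\mathcal V=\sum_{i\in U}f_i(\sigma_i-e_i).\tag{16}
$$

**Step i (Derivatives).** Suppose $\eta>0$. The map $y\mapsto\|[y]_+\|$ is $C^1$ wherever it is nonzero. The implicit function theorem therefore applies to (5) and gives

$$
(m+\kappa)\,d\eta=u^Tdp-m\,d\bar p,\qquad d\bar p=x^Tdp+p^Tdx.
$$

Substituting into (7) and using (8), we obtain

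$$
ds_i=(\sigma_i-e_i)^Tdp+\beta_i\,p^Tdx+\kappa\eta\,dx_i.\tag{17}
$$

**Step ii (Regularity).** Restrict $p$ to a bounded set. The difference of the two sides of (5) is Lipschitz in $(x,p)$ and decreases in $\eta$ at rate at least $\kappa$. Hence $\eta$ is Lipschitz, and so are $s_i$, $\phi_i$ and $[p-\theta\mathbf 1]_+$. By (15), $\phi_i=O(\eta)$.

Take two points at distance $D$, and mark the quantities at the second point by a tilde. If $\tilde\eta=0$, then $\tilde\phi_i=0$ and

$$|\tau_{ij}-\tilde\tau_{ij}|\le|\phi_i-\tilde\phi_i|=O(D).$$

The case $\eta=0$ is symmetric.

Now let $\eta,\tilde\eta>0$. The unit vectors $u,\tilde u$ are normalizations of two vectors at distance $O(D)$, the second of which has norm $\kappa\tilde\eta$. Thus $\|u-\tilde u\|=O(D/\tilde\eta)$. Since $\sigma_i$ is a Lipschitz function of $(u,x)$,

$$
|\tau_{ij}-\tilde\tau_{ij}|\le|\phi_i-\tilde\phi_i|+\tilde\phi_i\,|\sigma_{ij}-\tilde\sigma_{ij}|=O(D).
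$$

So $\tau$ is Lipschitz on bounded sets.

On $\{\eta>0\}$, the function $\mathcal S$ is $C^1$, and its derivative is $O(\eta)$ by (17). Also, $\mathcal S=O(\eta^2)$ by (15). As $\eta$ is Lipschitz, $\mathcal S$ has derivative zero at each point of $\{\eta=0\}$. Hence $\mathcal S$ is $C^1$ on $\mathbb X\times\mathbb R^n$.

**Step iii (Nash stationarity and positive correlation).** If $\eta=0$, then $\mathcal V$, $\mathcal S$, $\mathfrak S$ and the derivative of $\mathcal S$ all vanish, so (3) holds. For the rest of the proof, let $\eta>0$. Then $\mathcal S$ and $\mathfrak S$ are positive.

Since $(p-\theta\mathbf 1)^Tu=\kappa\eta$, we have $p^Tu/m=\bar p+\eta(m+\kappa)/m$. It follows from (8) that $p^T\sigma_i=\bar p+a_i\eta$. By (16),

$$
p^T\mathcal V=\sum_{i\in U}f_is_i>0.\tag{18}
$$

This proves Nash stationarity and positive correlation. It also shows that $\mathcal S$, $\mathfrak S$ and $\mathcal V$ have the same zeros.

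**Step iv (Dissipation).** By (16) and (17), $\partial\mathcal S/\partial p=\mathcal V^T$. It remains to show that $(\partial\mathcal S/\partial x)\mathcal V\le-\mathfrak S$.

All sums in this step run over $U$. For $i\in U$, set $b_i:=s_i/x_i+\kappa\eta$, and define

$$
E:=\sum b_if_i^2,\qquad B:=\sum\beta_if_i.
$$

From (17),

$$
\frac{\partial\mathcal S}{\partial x}\mathcal V=\sum f_ib_i\mathcal V_i+B\,p^T\mathcal V.
$$

If $i\in U$, then $p_i<\bar p+a_i\eta\le\theta$, so $u_i=0$. Hence (16) gives $\mathcal V_i=x_iB-f_i$. Using (18) and $s_i\le b_ix_i$, we get

$$
\frac{\partial\mathcal S}{\partial x}\mathcal V=-E+B\sum f_i(b_ix_i+s_i)\le-E+2B\sum f_ib_ix_i.\tag{19}
$$

The following two bounds do not involve the rates. The second uses (15).

$$
\sum\frac1{b_i}\le\frac n{\kappa\eta},\qquad\sum b_ix_i^2=\sum x_is_i+\kappa\eta\sum x_i^2\le(1+2\kappa)\eta\le(1+\kappa)^2\eta.
$$

The Cauchy–Schwarz inequality and (9) now give

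$$
B\le\frac{2\kappa}{1+\kappa}\sqrt{\frac{nE}{\kappa\eta}},\qquad\sum f_ib_ix_i\le(1+\kappa)\sqrt{\eta E}.
$$

The last term in (19) is therefore at most $4\sqrt{n\kappa}\,E=E/2$. Finally,

$$
\frac{\partial\mathcal S}{\partial x}\mathcal V\le-\frac E2\le-\frac12\sum\frac{s_i}{x_i}f_i^2=-\mathfrak S.\qquad\blacksquare
$$

### B. Proof Of Theorem 2

By Theorem 1, every solution satisfies

$$
\frac d{dt}\sum_rw^r\mathcal S^r\le-\sum_rw^r\mathfrak S^r+\dot x^T\mathbf W\dot p.\tag{20}
$$

**Parts (a) and (b).** In case (a), $\dot x^T\mathbf W\dot p\le0$. In case (b), inequality (4) gives $\dot{\mathcal L}+\dot x^T\mathbf W\dot p\le-\varsigma$. Take $\sum_rw^r\mathcal S^r$ as the Lyapunov function in case (a), and add $\mathcal L$ in case (b). It is nonnegative on a compact forward invariant set, vanishes exactly on the stated equilibria set, and has negative derivative elsewhere. This proves GAS.

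**Part (c).** The derivative of the potential is $\sum_r(p^r)^T\mathcal V^r$, which is positive outside $\mathbb{NE}(\mathcal F)$. LaSalle's invariance principle applies.

**Part (d).** Put $v_i^r:=[x_i^rs_i^r]_+$, which is at most $\bar\tau$ by (15). With sums over all $r$ and $i$, let

$$
Z:=\sum w^r\lambda_i^r(v_i^r)^2,\qquad\Theta:=\sum\frac{w^r}{\lambda_i^r}.
$$

Then $Z=2\bar\tau\sum_rw^r\mathcal S^r$. By (20) and Hölder's inequality,

$$
\dot Z\le-\frac1{\bar\tau}\sum w^r(\lambda_i^r)^2(v_i^r)^3\le-\frac{Z^{3/2}}{\bar\tau\sqrt\Theta}.
$$

Hence $\sqrt{Z(t)}\le2\bar\tau\sqrt\Theta/t$, and Cauchy–Schwarz gives

$$\sum w^rv_i^r\le\sqrt{Z\Theta}\le\frac{2\bar\tau\Theta}{t}.$$

By (15), each population satisfies $\Gamma\le\frac{1+\kappa}{1-\kappa}\sum_iv_i\le\frac32\sum_iv_i$. This yields (12). $\blacksquare$

### C. Two Lemmas On Cycles

Fix one population. An **active input** for the EDM is a smooth $T$-periodic function $\tilde p$, constant near $t=0$, for which there is $c>0$ such that every solution of $\dot x=\mathcal V(x,\tilde p(t))$ in $\mathbb X$ satisfies

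$$
\int_0^T\dot x^T\tilde p'\,dt\le-c.\tag{21}
$$

Testing dissipativity on cycles goes back to Willems [15]. The idea of destabilizing a non-passive learning rule with a passive partner appears, for linearized dynamics, in [11], [12]. The next lemma is a nonlinear construction in that spirit. An oscillator generates $\tilde p$ and is sustained by the energy that the EDM returns.

**Lemma 1.** *If the EDM has an active input, then some δ-antipassive PDM with $q\in\mathbb R^2$ has properties (a)–(c) of Theorem 3.*

*Proof.* **Step i (The PDM).** Write

$$q=\sqrt{2h}\,\big(\cos(2\pi\varphi/T),\ \sin(2\pi\varphi/T)\big).$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, zero for $h\le1/2$ and one for $h\ge1$. Put

$$\mu:=\frac{c}{4T},\qquad k:=\chi(h)\,x^T\tilde p''(\varphi)-\mu h.$$

For small $\epsilon>0$, define

$$
\dot\varphi=1,\qquad\dot h=\epsilon k,\qquad p=\chi(h)\,\tilde p(\varphi)-\epsilon x.
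$$

Near $q=0$ this is a damped linear rotation, so $\mathcal G$ and $\mathcal H$ are smooth. Moreover, $\mathcal G$ vanishes exactly at $q=0$, so the stationary game is $-\epsilon x$. Let $\bar h:=2+\mu^{-1}\max_t\|\tilde p''(t)\|$. The disk $\mathfrak Q:=\{h\le\bar h\}$ is forward invariant, and $k$ is bounded on it independently of $\epsilon$.

**Step ii (δ-antipassivity).** Let $\mathcal L:=h/\epsilon-\chi(h)\,x^T\tilde p'(\varphi)$. It vanishes at $q=0$, and $\mathcal L\ge h/(2\epsilon)$ for small $\epsilon$. The three terms on the left of (4) are, in order,

$$
-\mu h-\epsilon k\chi'x^T\tilde p',\qquad-\chi z^T\tilde p',\qquad\chi z^T\tilde p'+\epsilon k\chi'z^T\tilde p-\epsilon\|z\|^2.
$$

Maximizing over $z$ shows that their sum is at most

$$
-\mu h+\epsilon\Big(|k\chi'x^T\tilde p'|+\tfrac14\|k\chi'\tilde p\|^2\Big).
$$

The expression in parentheses is bounded independently of $\epsilon$ and vanishes for $h\le1/2$. Hence (4) holds with $\varsigma=\mu h/2$ for small $\epsilon$.

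**Step iii (Persistent oscillation).** Start at $\varphi=0$ with $h(0)\in[2,\bar h]$ and any $x(0)$. The error terms below are uniform over these initial states.

For small $\epsilon$ we have $h\ge1$ on $[0,T]$, so $p=\tilde p-\epsilon x$ there. By Grönwall's inequality, $x$ stays within $O(\epsilon)$ of the response to $\tilde p$. Integrating (21) by parts gives

$$
\int_0^Tx^T\tilde p''\,dt\ge c-O(\epsilon).\tag{22}
$$

Consequently, for small $\epsilon$,

$$
h(T)=e^{-\epsilon\mu T}h(0)+\epsilon\int_0^Te^{-\epsilon\mu(T-t)}x^T\tilde p''\,dt\ge2+\epsilon\big(c/2-O(\epsilon)\big)\ge2.
$$

The time-$T$ map thus sends $[2,\bar h]\times\mathbb X$ continuously into itself. Brouwer's theorem provides a periodic solution.

Every solution starting in this set has $\int x^T\tilde p''\,dt\ge c/2$ on each period, by (22). Since $\tilde p''$ has integral zero over a period, $x$ can neither be constant nor converge. $\blacksquare$

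For a payoff-only protocol, call $p^0$ **ergodic** if $Q(p^0)$ has a unique stationary distribution, again denoted $\pi(p^0)$.

**Lemma 2.** *Let $\tau$ be payoff-only, and suppose that the vectors $\pi(p^0)$, with $p^0$ ergodic, span $\mathbb R^n$. Suppose also that no choice of rates admits an active input. Then there is a $C^1$ map $\gamma:\mathbb R^n\to\mathbb R^n$ with $\partial\gamma_i/\partial p_j=Q_{ij}$. Moreover, for all $j$, all $p$ and all ergodic $p^0$,*

$$
\big(Q(p)^T\pi(p^0)\big)_j\,\big(\gamma_j(p)-\gamma_j(p^0)\big)\le0.\tag{23}
$$

The first conclusion is the familiar integrability condition; compare [7, Theorem III.3].

*Proof.* Fix $\lambda$ and an ergodic $p^0$. Let $x^0\in\mathbb X$ be proportional to $\Lambda^{-1}\pi(p^0)$. Under the constant input $p^0$, (13) is the forward equation of a finite Markov chain whose unique stationary distribution is $x^0$. All solutions therefore converge to $x^0$, uniformly in the initial state.

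Consider a smooth input $p(\cdot)$ on a finite interval that equals $p^0$ near both ends. The solution starting at $x^0$ must satisfy

$$
\int\dot x^T\dot p\,dt\ge0.\tag{24}
$$

Otherwise, we could precede the input by a long interval on which it equals $p^0$, which contributes nothing to the integral. By continuous dependence on the initial state, the periodic extension would be an active input.

**Step i.** Apply (24) to an input that traverses a piecewise smooth closed curve through $p^0$ in time $t_1$, stopping smoothly at corners. As $t_1\to0$, the state stays within $O(t_1)$ of $x^0$. Hence $\pi(p^0)^T\oint Q(p)\,dp\ge0$, and reversing the curve gives equality.

Any closed curve can be joined to $p^0$ by a segment traversed in both directions, so the equality holds for all closed curves. The spanning assumption gives $\oint Q(p)\,dp=0$. Therefore $\gamma$ exists.

**Step ii.** Apply (24) to an input that moves from $p^0$ to $p$ in time $t_1$, remains there for time $t_2$, and returns in time $t_1$. Letting $t_1\to0$ gives

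$$
\big(x^0-x(t_2)\big)^T\Lambda\big(\gamma(p)-\gamma(p^0)\big)\ge0,
$$

where $x(\cdot)$ is the response to the constant input $p$ from $x^0$. Divide by $t_2$ and let $t_2\to0$. Since $\Lambda x^0$ is a positive multiple of $\pi(p^0)$, we obtain

$$
\sum_j\lambda_j\big(Q(p)^T\pi(p^0)\big)_j\big(\gamma_j(p)-\gamma_j(p^0)\big)\le0.
$$

This holds for all positive $\lambda$, and $Q,\pi,\gamma$ do not depend on $\lambda$. So each term is nonpositive. $\blacksquare$

### D. Proof Of Theorem 3

By Lemma 1, it suffices to show that some rates admit an active input. Suppose that none do.

By Nash stationarity, the stationary distributions of $Q(p)$ are exactly the distributions supported on the best strategies at $p$. Thus, for $\alpha>0$, the vector $\alpha e_i$ is ergodic with $\pi(\alpha e_i)=e_i$. So Lemma 2 applies, and we normalize $\gamma(0)=0$.

Row $j$ of $Q(p)$ vanishes exactly when $j$ is best at $p$. The set of such $p$ is convex and contains $0$, so $\gamma_j=0$ on it. If $j$ is not best, then $\partial\gamma_j/\partial p_j=Q_{jj}<0$. Raising $p_j$ until $j$ becomes best shows that $\gamma_j(p)>0$.

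Now use (23) with $p^0=\alpha e_i$ and let $\alpha\to0$. This gives $\tau_{ij}(p)\gamma_j(p)\le0$ for $i\ne j$. Hence $\tau_{ij}(p)=0$ unless $j$ is best at $p$.

Let $p^*:=e_1+e_2$. Each strategy fails to be best at some points arbitrarily close to $p^*$. By continuity, $\tau_{3j}(p^*)=0$ for all $j\ne3$. Then $\mathcal V(e_3,p^*)=0$ although $\Gamma(e_3,p^*)=1$, which contradicts Nash stationarity. $\blacksquare$

### E. Proof Of Theorem 4

Clearly (a) implies (b).

**(c) implies (a).** Let $C_j(p)$ denote the fraction in (14). Put $f_i:=c_i\lambda_ix_i$ and $F:=\sum_if_i$, so that $\mathcal V=FC(p)-f$. On the interior of $\mathbb X$, define

$$
\mathcal S:=\frac1\nu\sum_if_i\log\frac{f_i}{FC_i(p)}.
$$

This is the usual relative entropy storage function for logit choice [7], applied to the flows $f$ in place of $x$. Differentiation gives $\partial\mathcal S/\partial p=\mathcal V^T$ and

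$$
\frac{\partial\mathcal S}{\partial x}\mathcal V=\frac1\nu\sum_ic_i\lambda_i\,(FC_i-f_i)\log\frac{f_i}{FC_i}.
$$

Each term is nonpositive, and the sum vanishes only if $\mathcal V=0$.

Payoffs are bounded, so the inflows $FC_i$ are bounded away from zero. Every solution therefore enters a compact subset of the interior of $\mathbb X$ and stays there. By (4), $\mathcal S+\mathcal L$ has negative derivative there except at equilibria. LaSalle's principle gives (a).

**(b) implies (c).** By Lemma 1, no rates admit an active input. By responsiveness, $\pi(\mathbb R^n)$ is relatively open in $\mathbb X$, so it spans $\mathbb R^n$. Lemma 2 applies, and $\gamma$ is $C^2$. Since $Q\mathbf 1=0$, both $\gamma$ and $Q$ are unchanged when a multiple of $\mathbf 1$ is added to $p$.

Fix $p$ and $j$, and consider two functions of $p^0$:

$$
g_1(p^0):=\big(Q(p)^T\pi(p^0)\big)_j,\qquad g_2(p^0):=\gamma_j(p^0)-\gamma_j(p).
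$$

By (23), $g_1g_2\ge0$. The gradient of $g_2$ is row $j$ of $Q(p^0)$, which is nonzero. The gradient of $g_1$ is also nonzero, because $D\pi$ has range $T\mathbb X$ and column $j$ of $Q(p)$ has entries of both signs.

Each function therefore takes both signs near each of its zeros. Since $g_1g_2\ge0$, *the two functions have the same zeros, and their gradients at those zeros are positively proportional.*

**Step i (Detailed balance and exponential weights).** The point $p^0=p$ is a common zero. Hence there are $k_j(p)>0$ such that

$$
Q^TD\pi=\operatorname{diag}(k)\,Q.\tag{25}
$$

Differentiating $Q^T\pi=0$ shows that the $(j,l)$ entry of $Q^TD\pi$ is $-\sum_i\pi_i\,\partial^2\gamma_i/\partial p_j\partial p_l$. This is symmetric in $j$ and $l$, so $k_jQ_{jl}=k_lQ_{lj}$. Summing over $j$ gives $Q^Tk=0$. Thus $k=\nu(p)\pi$ with $\nu(p)>0$, and

$$
\pi_jQ_{jl}=\pi_lQ_{lj}.\tag{26}
$$

Now (25) becomes $Q^T(D\pi-\nu\operatorname{diag}\pi)=0$. Each column of $D\pi-\nu\operatorname{diag}\pi$ is therefore a multiple of $\pi$, which gives

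$$
\nabla\log(\pi_i/\pi_j)=\nu(p)\,(e_i-e_j).
$$

For each $i\ne j$, it follows that $\log(\pi_i/\pi_j)$, and hence $\nu$, is a function of $p_i-p_j$ alone. Using the pairs $(1,2)$ and $(1,3)$, we conclude that $\nu$ is constant. With $y_i:=e^{\nu p_i}$, each ratio $\pi_i/\pi_j$ is then a constant multiple of $y_i/y_j$.

**Step ii (Ratios within a column are constant).** Suppose that $\gamma_j(p)=\gamma_j(\hat p)$. Then $p$ and $\hat p$ give the same function $g_2$. The linear forms defined by column $j$ of $Q(p)$ and column $j$ of $Q(\hat p)$ therefore have the same zeros in the open cone generated by $\pi(\mathbb R^n)$. One such zero is $\pi(p)$, so the two columns are proportional.

For distinct $i,j,l$, the function $\log(Q_{ij}/Q_{lj})$ is thus constant on the level sets of $\gamma_j$. Its gradient is a multiple of row $j$ of $Q$. By (26),

$$
\log\frac{Q_{ij}}{Q_{lj}}+\log\frac{Q_{jl}}{Q_{il}}+\log\frac{Q_{li}}{Q_{ji}}=0.
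$$

The gradients of these three terms are multiples of rows $j$, $l$ and $i$ of $Q$, respectively. Up to scale, the only linear relation among the rows is $\pi^TQ=0$, and it involves all $n\ge4$ rows. The three rows are therefore independent, so each gradient vanishes.

Hence the ratios of off-diagonal entries within each column are constant. By (26) and Step i, $Q_{ij}/y_j$ is also a constant multiple of $Q_{ji}/y_i$. So all the functions $Q_{ij}/y_j$, $i\neq j$, are constant multiples of one another, and we can write

$$
Q_{ij}=\frac{A_{ij}\,y_j}{N(y)},\qquad i\ne j.
$$

Here the $A_{ij}$ are positive constants and $N$ is a positive $C^1$ function. Invariance of $Q$ under adding multiples of $\mathbf 1$ to $p$ makes $N$ homogeneous of degree one.

**Step iii (The denominator is linear).** For distinct $i,j,l$, the identity $\partial Q_{ij}/\partial p_l=\partial Q_{il}/\partial p_j$ gives

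$$
A_{ij}\frac{\partial N}{\partial y_l}=A_{il}\frac{\partial N}{\partial y_j}.\tag{27}
$$

So $\nabla N$ is everywhere a multiple of one constant vector $\omega$ with positive entries. Euler's identity $y^T\nabla N=N$ gives $\nabla\log N=\omega/(\omega^Ty)$. After rescaling $\omega$, we have $N=\omega^Ty$.

Finally, (27) shows that $A_{ij}/\omega_j$ does not depend on $j\neq i$. Calling this value $c_i$ gives (14). $\blacksquare$
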